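# The minimax rate of contrast-based selection for conditional mean residual life under an inexact censoring model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to select one of finitely many predictions of the conditional mean residual life from a right-censored sample of size $n$. Lifetimes are restricted to a fixed horizon, hazards are bounded, censoring is conditionally independent, and the censoring hazard is known up to a uniform error $\eta$. Let $\rho$ bound the smallest integrated squared error in the list plus $\log(\text{list size})/n$. For $\rho\gtrsim(\log n)/n$, we prove that the best worst-case risk attainable by minimising a contrast is of order $\rho+\eta\sqrt\rho$. In this range, a contrast therefore reaches the oracle rate if and only if $\eta^2=O(\rho)$. For $\rho\gtrsim(\log n)/\sqrt n$, the same order is optimal among all methods that score each prediction separately. The lower bounds come from two predictions that have exactly the same joint law with the observed outcome, but errors of different orders.

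**Keywords:** censoring; mean residual life; minimax lower bound; model selection; oracle inequality; scoring rule

**MSC 2020:** 62N02; 62G05; 62C20

## 1. Introduction

Prognostic models are often asked to update a patient's life expectancy as follow-up goes on. For a lifetime $Y$ and a covariate $X$, their target is the conditional mean residual life (MRL)

$$e(y|x)=\mathbb E(Y-y\mid Y>y,X=x).$$

Several models usually compete. The standard way to choose is to compute one number for each model on censored data and keep the model with the smallest number.

Brunel and Comte (2011) introduced a least squares contrast for $e$ and proved an oracle inequality for uncensored data. For censoring independent of $(X,Y)$, they proposed two corrected contrasts, both involving the censoring distribution, and left their risk analysis aside. In practice censoring depends on $X$, and its law is only approximately known. How well must it be known for *some* contrast to deliver an oracle inequality?

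Earlier work concerns particular criteria. Weighted losses (Graf et al. 1999; van der Laan and Dudoit 2003; Gerds and Schumacher 2006) inherit the error of the censoring model. Munch and Gerds (2024) obtain an oracle inequality for the law of the observed data, so their benchmark also includes the censoring error. The likelihood and hazard contrasts (Comte, Gaïffas and Guilloux 2011; Dawid and Musio 2014) need no censoring model. However, they measure errors on the hazard, and an accurate MRL can have an inaccurate hazard. Rindt et al. (2022), Yanagisawa (2023) and Jonkers et al. (2026) study propriety, that is, whether the exact truth is ranked first. We know of no lower bound on the selection risk that covers all criteria.

We answer the question for a fixed horizon, bounded hazards and conditionally independent censoring. Let $\eta$ be the uniform error of a working censoring hazard, and let $\rho$ bound the usual oracle benchmark for a finite list of predictions. For $\rho\gtrsim(\log n)/n$, the minimax risk over all contrasts is of order

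$$\rho+\eta\sqrt\rho. \tag{1}$$

The upper bound is attained by an explicit contrast, tuned to $\rho$ and $\eta$. It improves on the bound $\rho+\eta^2$ given by plain weighting. The lower bound says that, for a contrast to reach the oracle rate over all lists, the censoring model must be as accurate as the benchmark itself.

Additivity over observations is not the cause. For $\rho\gtrsim(\log n)/\sqrt n$, no function of one prediction and the whole sample does better than (1). For fixed $\eta>0$, no such function satisfies an oracle inequality even on lists of two. The data do contain enough information, since pairwise comparisons attain the order $\rho$. We include that last fact only as a benchmark: it adapts the tournaments used in reinforcement learning (Xie and Jiang 2021; Liu et al. 2025; van der Laan, Syrgkanis and Kallus 2026).

Our lower bounds hide the censoring mechanism in many small covariate cells, an idea due to Robins and Ritov (1997). The usual next step would be to exhibit two indistinguishable laws. That cannot work here, because it would also defeat pairwise comparisons. We construct instead two indistinguishable *predictions* under one law.

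Section 2 defines the selection rules and the new contrast. Section 3 states the results, Section 4 gives examples and limitations, and Section 5 contains the proofs.

## 2. Selection strategies

### 2.1. Model and assumptions

The horizon is the unit of time, and $Y\in(0,1]$ is the lifetime truncated at the horizon. Thus $Y$ has an atom at $1$. We take $X\in[0,1]$, although the upper bounds hold on any covariate space. The sample $\mathcal D_n$ consists of $n$ independent copies of $(X,Z,\delta)$, where $Z=Y\wedge C$ and $\delta=\mathbf 1_{\{Y\le C\}}$.

Fix $\kappa\ge1$ and $\eta\in[0,1]$. A working censoring hazard $\gamma_0(t|x)\in[0,\kappa]$ is given, for instance from a training sample. We write $\bar G_0(t|x)=\exp(-\int_0^t\gamma_0(u|x)\,du)$. Let $\mathcal P(\eta)$ be the set of laws satisfying the following assumptions.

- **(A1)** Given $X=x$, the variables $Y$ and $C$ are independent and have hazard rates $\lambda(t|x)$ and $\gamma(t|x)$ on $[0,1)$.
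- **(A2)** $\lambda\le\kappa$ and $|\gamma-\gamma_0|\le\eta$.

No smoothness is assumed. The case $\gamma_0=0$ means that only a bound on the censoring hazard is known.

We often omit $x$. With $\bar F(y)=\mathbb P(Y>y|X=x)$ and $H(y)=\mathbb P(Z>y|X=x)$, we have, for $y<1$,

$$e(y)=\int_y^1\frac{\bar F(u)}{\bar F(y)}\,du,\qquad \mathrm e^{-\kappa}(1-y)\le e(y)\le1-y,\qquad \mathrm e^{-3\kappa}\le H(y)\le1. \tag{2}$$

A *candidate* is any measurable function with $0\le T(y|x)\le 1-y$. Its error is $\|T-e\|^2$, where

$$\|f\|^2=\mathbb E\int_0^1|f(y|X)|^2\,dy .$$

By (2), this norm is equivalent to the norm $\|f\|_H^2=\mathbb E\int_0^Z|f(y|X)|^2dy$, which Brunel and Comte (2011) associate with censored data.

### 2.2. Contrasts and scores

A *selection rule* receives $\mathcal D_n$ and a finite nonrandom list $\mathcal T$ of candidates, and returns a member of $\mathcal T$.

A *score* is any real function $s(T;\mathcal D_n)$ of one candidate and the sample, measurable in the sample. It may depend on $n,\kappa,\gamma_0,\eta$ and on the level $\rho$ below, but not on the list. The associated rule $\hat T_s$ minimises $s$ over $\mathcal T$, with ties broken uniformly at random.

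A *contrast* is a score of the form

$$s(T;\mathcal D_n)=\sum_{i=1}^n\ell_i\big(T(\cdot|X_i);\mathcal D_n\big). \tag{3}$$

The functions $\ell_i$ are arbitrary. In particular, they may re-estimate the censoring law from the whole sample.

Let $\mathcal Q_n(\rho,\eta)$ be the set of pairs $(P,\mathcal T)$ such that $P\in\mathcal P(\eta)$ and

$$\min_{T\in\mathcal T}\|T-e\|^2+\frac{\log|\mathcal T|}{n}\le\rho .$$

We define

$$R_n^{\rm con}(\rho,\eta)=\inf_{s\text{ contrast}}\ \sup_{(P,\mathcal T)\in\mathcal Q_n(\rho,\eta)}\mathbb E\|\hat T_s-e\|^2 .$$

The risks $R_n^{\rm sco}$ and $R_n^{\rm all}$ are defined in the same way, with the infimum over all scores and all selection rules respectively. Thus $R_n^{\rm all}\le R_n^{\rm sco}\le R_n^{\rm con}$.

### 2.3. Definition of a short-window contrast

Wrong censoring weights do little damage over a short period. We therefore check only what a candidate implies about the near future.

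Fix $h\in(0,1]$ and put $y_h=(y+h)\wedge1$. For a candidate $T$, let $\bar T(y)=\max\{T(y),\mathrm e^{-\kappa}(1-y)\}$ and

$$v_T(y)=\bar T(y)\exp\Big(-\int_y^{y_h}\frac{du}{\bar T(u)}\Big),\qquad m_T=\bar T-v_T,\qquad q_T(y)=\frac{(1-y_h)\,v_T(y)}{\bar T(y_h)},$$

with $v_T(y)=q_T(y)=0$ when $y_h=1$.

We use the classical inversion formula (see Hall and Wellner 1981): $1/e$ is the derivative of $-\log\int_y^1\bar F$. With $p(y)=\bar F(y_h)/\bar F(y)$, it gives

$$v_e(y)=p(y)e(y_h),\qquad m_e(y)=\mathbb E(Y\wedge y_h-y\mid Y>y,X),\qquad q_e(y)=(1-y_h)p(y). \tag{4}$$

The observable counterparts of $m_e$ and $q_e$ are

$$M_i(y)=y_h-y-W_i(y)(y_h-Z_i),\qquad Q_i(y)=(1-y_h)(1-W_i(y)),$$

where $W_i(y)=\delta_i\mathbf 1_{\{y<Z_i<y_h\}}\bar G_0(y|X_i)/\bar G_0(Z_i|X_i)$. The contrast is

$$\Gamma_n^h(T)=\frac1n\sum_{i=1}^n\int_0^{Z_i}\Big[(m_T-M_i)^2+(q_T-Q_i)^2+(\bar T-T)^2\Big]dy, \tag{5}$$

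where the functions built from $T$ are evaluated at $(y|X_i)$.

For $h=1$, this is a weighted version of the contrast of Brunel and Comte (2011), apart from the truncation $\bar T$. The middle term is related to the landmark Brier score of Schoop, Graf and Schumacher (2008).

## 3. Oracle inequalities and minimax rates

Throughout, $C_\kappa$ denotes a constant that depends only on $\kappa$ and may change from line to line. The constants $c,c_1,C_0,C_1,\dots$ are positive and absolute.

### 3.1. Main result

**Theorem 3.1.** *Let $n\ge2$, $0\le\eta\le1$ and $2/n\le\rho\le1$, and let $\gamma_0$ be any working hazard.*

*(i) If $\rho\ge C_0(\log n)/n$, then*
$$c(\rho+\eta\sqrt\rho)\le R_n^{\rm con}(\rho,\eta)\le C_\kappa(\rho+\eta\sqrt\rho).$$

*(ii) If $\rho\ge C_0(\log n)/\sqrt n$, the same two bounds hold for $R_n^{\rm sco}(\rho,\eta)$.*

*(iii) In all cases, $R_n^{\rm sco}(\rho,\eta)\ge c\{\rho+(\eta\sqrt\rho)^{3/2}\}$, even if only lists of at most two candidates are allowed.*

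*(iv) In all cases, $c\rho\le R_n^{\rm all}(\rho,\eta)\le C_\kappa\rho$.*

**Corollary 3.1.** *Fix $\eta\in(0,1]$. There is no sequence of scores $s_n$ for which, with some constant $A$ and some $r_n\to0$,*
$$\mathbb E\|\hat T_{s_n}-e\|^2\le A\min_{T\in\mathcal T}\|T-e\|^2+r_n$$
*holds for all $P\in\mathcal P(\eta)$ and all lists of at most two candidates.*

To see this, fix $\rho$ so small that $A\rho<c(\eta\sqrt\rho)^{3/2}$, and let $n\to\infty$ in (iii).

### 3.2. Risk bound for the short-window contrast

**Theorem 3.2.** *Under (A1)–(A2), for every $h\in(0,1]$, any minimiser $\hat T$ of (5) over a finite list $\mathcal T$ satisfies*

$$\mathbb E\|\hat T-e\|^2\le C_\kappa\left\{\frac1{h^2}\Big(\min_{T\in\mathcal T}\|T-e\|^2+\frac{\log|\mathcal T|}n\Big)+\eta^2h^2\right\}.$$

A shorter window reduces the censoring bias, but magnifies the error of the best candidate. Theorem 3.1 shows that the resulting compromise is optimal.

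### 3.3. Lower bounds

Call a candidate *valid* if it is the conditional MRL of a lifetime whose hazard on $[0,1)$ is smooth in time and lies in $[1/4,3/4]$.

**Theorem 3.3.** *Let $0<\varepsilon\le\eta\le1$. There exist a law satisfying (A1), with $\lambda\le1$ and $\gamma\le\eta$, and two valid candidates $T^+$ and $T^-$ such that*

$$\sup|T^+-e|\le\varepsilon,\qquad \|T^--e\|^2\ge c\,\eta\varepsilon,$$

*and $(T^+(\cdot|X),Z,\delta)$ has the same law as $(T^-(\cdot|X),Z,\delta)$.*

The ratio of the squared errors is at least $c\eta/\varepsilon$. It can be made arbitrarily large however light the censoring is. Without censoring, equal joint laws force equal errors in the norm $\|\cdot\|_H$, by Proposition 2.1 of Brunel and Comte (2011).

A general score also sees the covariates and the whole function $T$. The next result shows that this does not rescue it.

**Theorem 3.4.** *Let $n\ge2$ and $n^{-1/2}\le\varepsilon\le\eta\le1$. Let $\gamma_0$ be any working hazard and $s$ any score. In each case below, there exist $P\in\mathcal P(\eta)$ and a list $\mathcal T$ of valid candidates, one of which satisfies $\sup|T-e|\le\varepsilon$, such that*
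$$\mathbb P\big(\|\hat T_s-e\|^2\ge c\,\eta\varepsilon\big)\ge p_0 .$$

*(a) If $s$ is a contrast: $\log|\mathcal T|\le C_1\log n$ and $p_0=1/5$.*

*(b) For any $s$: $\log|\mathcal T|\le C_1\sqrt n\log n$ and $p_0=1/5$.*

*(c) For any $s$: $|\mathcal T|=2$ and $p_0=c\sqrt{\eta\varepsilon}$.*

### 3.4. The pairwise benchmark

To compare $T$ with $U$, complete each censored lifetime with the average of the two predictions, in the manner of Buckley and James (1979). The difference of the time-weighted least squares criteria is then

$$D_n(T,U)=\frac1n\sum_{i=1}^n\int_0^{Z_i}\mathrm e^{8\kappa y}(T-U)(y|X_i)\Big\{(T+U)(y|X_i)-2(Z_i-y)-(1-\delta_i)(T+U)(Z_i|X_i)\Big\}dy .$$

**Proposition 3.1.** *Under (A1)–(A2), any minimiser $\tilde T$ of $T\mapsto\max_{U\in\mathcal T}D_n(T,U)$ over $\mathcal T$ satisfies*
$$\mathbb E\|\tilde T-e\|^2\le C_\kappa\Big(\min_{T\in\mathcal T}\|T-e\|^2+\frac{\log|\mathcal T|}n\Big).$$

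The min–max form follows Baraud, Birgé and Sart (2017). The proof uses the contraction argument of Tsitsiklis and Van Roy (1997).

## 4. Examples and comments

### 4.1. Criteria covered by the lower bounds

The two censored contrasts of Brunel and Comte (2011, Section 2.2) have the form (3). So do the censored log-likelihood, hazard least squares, and the weighted Brier score with any censoring estimator. Pseudo-value and doubly robust losses also have this form, provided their auxiliary models do not depend on the list.

Concordance indices, calibration statistics and contrasts with a penalty $\mathrm{pen}(T)$ are scores. So is the criterion of Munch and Gerds (2024), once it is minimised over a fixed library of censoring models.

Some criteria use only the triples $(T(\cdot|X_i),Z_i,\delta_i)$, such as the Brier score with marginal Kaplan–Meier weights. For every $n$, such a criterion has exactly the same distribution at the two candidates of Theorem 3.3.

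### 4.2. Polynomial rates

Take $\rho_n=n^{-2\alpha/(2\alpha+1)}$ with $\alpha>0$, and $\eta_n=n^{-\beta}$ with $\beta\ge0$. Theorem 3.1 gives

$$R_n^{\rm con}\asymp n^{-\frac{\alpha}{2\alpha+1}-\min\left(\beta,\frac{\alpha}{2\alpha+1}\right)},\qquad R_n^{\rm all}\asymp n^{-\frac{2\alpha}{2\alpha+1}} .$$

A contrast preserves the oracle rate exactly when $\beta\ge\alpha/(2\alpha+1)$. A fixed misspecification of the censoring law halves the exponent.

### 4.3. Other losses

A valid candidate determines a survival function, and Lemma 5.3 also controls these functions. Theorems 3.3 and 3.4 therefore hold, with the same proofs, for three other losses: the integrated squared error of the survival function, its squared error at a fixed time in $[1/2,1)$, and the squared error of the restricted mean $e(0|X)$.

### 4.4. Limitations

The lower bounds are worst-case over laws and lists, and the least favourable examples vary quickly in $x$. They do not contradict results for a prescribed sieve under smooth or covariate-free censoring. The optimal window depends on $\rho$ and $\eta$, and we do not claim adaptation. For general scores with $\rho$ below $(\log n)/\sqrt n$, our upper and lower bounds need not match.

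## 5. Proofs

We use the following standard bound twice.

**Lemma 5.1.** *Let $(\xi_j)_{j\in J}$ be finitely many functions of one observation, with $|\xi_j|\le B$ and $\mathbb E\xi_j^2\le Ba_j$. Let $\bar\xi_j$ be their sample means. For $0<\zeta\le1$,*
$$\mathbb E\max_j\big(|\bar\xi_j-\mathbb E\xi_j|-\zeta a_j\big)\le\frac{2B\log(2|J|)}{\zeta n}.$$

*Proof.* Put $t=\zeta/(2B)$. Since $\mathrm e^x\le1+x+x^2$ for $|x|\le1$, we have $\mathbb E\,\mathrm e^{\pm t(\xi_j-\mathbb E\xi_j)}\le \mathrm e^{t^2Ba_j}\le \mathrm e^{t\zeta a_j}$. Hence $\mathbb E\exp\{nt(\pm(\bar\xi_j-\mathbb E\xi_j)-\zeta a_j)\}\le1$. Sum over $j$ and both signs, and apply Jensen's inequality. ∎

### 5.1. Proof of Theorem 3.2

Write $\Phi_T=(m_T,q_T,\bar T-T)$.

**Lemma 5.2.** *For every candidate, $c\,h\|T-e\|\le\|\Phi_T-\Phi_e\|\le C_\kappa\|T-e\|$.*

*Proof.* Let $\Delta=\bar T-e$, and extend all functions by zero for $y\ge1$. By (2),

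$$|T-e|=|\Delta|+|\bar T-T|. \tag{6}$$

For $y_h<1$, the definitions and (4) give

$$v_T(y)-v_e(y)=\frac{\bar T(y_h)}{1-y_h}\,(q_T-q_e)(y)+p(y)\Delta(y+h). \tag{7}$$

The fraction lies in $[\mathrm e^{-\kappa},1]$, and $0\le p\le1$.

*Lower bound.* Since $\Delta=(m_T-m_e)+(v_T-v_e)$, for all $y<1$ we have
$$|\Delta(y)|\le|m_T-m_e|(y)+|q_T-q_e|(y)+|\Delta(y+h)| .$$
Iterating at most $2/h$ times yields $\|\Delta\|\le(2/h)(\|m_T-m_e\|+\|q_T-q_e\|)$. With (6), this proves the lower bound.

*Upper bound.* Let $y_h<1$. The exponentials in $v_T$ and $v_e$ are both at most $(1-y_h)/(1-y)$. Using $|\mathrm e^{-a}-\mathrm e^{-a'}|\le\max(\mathrm e^{-a},\mathrm e^{-a'})|a-a'|$ and (2), we get

$$|v_T-v_e|(y)\le|\Delta(y)|+\mathrm e^{2\kappa}\int_0^1k(y,u)|\Delta(u)|\,du,\qquad k(y,u)=\frac{1-y_h}{(1-u)^2}\mathbf 1_{\{y<u<y_h\}} .$$

This bound is trivial when $y_h=1$. Now $\int k(y,u)\,du\le1$ and $\int k(y,u)\,dy\le1/2$, so Schur's test gives $\|v_T-v_e\|\le C_\kappa\|\Delta\|$. The same bound follows for $m_T-m_e$, and by (7) for $q_T-q_e$. We conclude with (6). ∎

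Let $(W,M,Q)$ be a generic copy of $(W_i,M_i,Q_i)$. Put $R=(M,Q,0)$ and $\Phi^*(y|X)=\mathbb E(R(y)\mid Z>y,X)$. For $|g|\le1$,

$$\mathbb E\big(W(y)g(Z)\mid Z>y,X\big)=\int_y^{y_h}g(u)\lambda(u)\frac{\bar F(u)}{\bar F(y)}\exp\Big(-\int_y^u(\gamma-\gamma_0)\Big)du .$$

Replacing the last exponential by $1$ changes the integral by at most $\kappa h(\mathrm e^{\eta h}-1)\le2\kappa\eta h^2$. By (4), this replacement turns $\Phi^*$ into $\Phi_e$. Therefore

$$|\Phi^*-\Phi_e|\le4\kappa\eta h^2. \tag{8}$$

We may assume $|\mathcal T|\ge2$. Define
$$\xi_T=\int_0^Z\big(|\Phi_T-R|^2-|\Phi^*-R|^2\big)dy,\qquad a_T=\mathbb E\xi_T=\|\Phi_T-\Phi^*\|_H^2 .$$
The vectors $\Phi_T$, $\Phi^*$ and $R$ are bounded by $C_\kappa$. Thus $|\xi_T|\le C_\kappa$, and the Cauchy–Schwarz inequality gives $\mathbb E\xi_T^2\le C_\kappa a_T$.

Let $\Xi=\max_{T\in\mathcal T}(|\bar\xi_T-a_T|-a_T/2)$. Since $\hat T$ minimises $\bar\xi_T$, we have $a_{\hat T}\le3a_T+4\Xi$ for every $T\in\mathcal T$. Lemma 5.1 gives $\mathbb E\Xi\le C_\kappa\log|\mathcal T|/n$. Finally, (2), (8) and Lemma 5.2 give

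$$h^2\|\hat T-e\|^2\le C_\kappa(a_{\hat T}+\eta^2h^4),\qquad a_T\le C_\kappa(\|T-e\|^2+\eta^2h^4).$$

Combining these inequalities proves the theorem. ∎

### 5.2. Proof of Theorem 3.3

We place predictions at the vertices of a discrete torus and laws of $(Y,C)$ on its directed edges. The law on an edge is very close to the prediction at its tail. Given the observed outcome, however, the edges form a circulation, so the tail and the head have the same distribution.

**The construction.** Let $L$ be a multiple of $12$ and $\theta=2\pi/L$. Let $K\ge1$ satisfy

$$K\theta=c_1\eta, \tag{9}$$

where $c_1\le1$ is a small absolute constant. Then $\theta\le c_1\eta$ and $\theta^2\le\theta/K$. In this subsection, $O(\cdot)$ hides absolute constants and primes denote derivatives in $t\in[0,1]$.

For $z=(\alpha,\beta)\in(\mathbb R/2\pi\mathbb Z)^2$, define the hazard

$$\lambda_z(t)=\frac12+\frac{t\cos\alpha+\cos(Kt+\beta)}8\in\Big[\frac14,\frac34\Big].$$

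Let $\bar F_z(t)=\exp(-\int_0^t\lambda_z)$, and let $e_z$ be the corresponding MRL, as in (2). Put

$$S_\alpha(t)=\exp\Big(-\frac t2-\frac{t^2\cos\alpha}{16}\Big),\qquad \psi_z(t)=-t\sin\alpha\;S_\alpha(t)\sin(Kt+\beta).$$

Note that $\bar F_z=S_\alpha\,(1+O(1/K))$.

Consider the square grid with vertex set $V=(\theta\mathbb Z/2\pi\mathbb Z)^2$. A directed edge $\omega$ has a midpoint $z=(\alpha,\beta)$ and a direction $u\in\{\pm(1,0),\pm(0,1)\}$. Its tail is $a=z-\theta u/2$ and its head is $b=z+\theta u/2$. The faces on its left and right have centres $l=z+\theta u^\perp/2$ and $r=z-\theta u^\perp/2$, where $u^\perp$ is $u$ rotated by $+\pi/2$.

To the edge $\omega$ we attach the lifetime and censoring hazards

$$\lambda_\omega=\frac{\lambda_z}{1+d},\qquad \gamma_\omega=\frac\eta2+\frac{\lambda_zd-d'}{1+d},\qquad\text{where }d=\frac{\psi_l-\psi_r}{\bar F_z}. \tag{10}$$

We have $d(0)=0$, $d=O(\theta)$ and $d'=O(K\theta)$. By (9), for $c_1$ small enough,
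$$0<\lambda_\omega\le1,\qquad \eta/4\le\gamma_\omega\le\eta .$$

Let $\bar F_\omega$ and $e_\omega$ be the survival function and MRL of $\lambda_\omega$. Call $\omega$ *steep* if $u=\pm(1,0)$ and $|\sin\alpha|\ge1/2$. Exactly one third of the directed edges are steep.

**Lemma 5.3.** *(i) For every edge, $|e_a-e_\omega|$ and $|\bar F_a-\bar F_\omega|$ are at most $C_2\theta/K$ on $[0,1)$.*

*(ii) For a steep edge, $|e_b-e_a|\ge2c_2\theta$ on $[0,1/2]$, and $|\bar F_b-\bar F_a|\ge2c_2\theta$ on $[1/2,1)$.*

*Proof.* (i) Taylor expansion gives
$$\lambda_a=\lambda_z-\tfrac\theta2\partial_u\lambda_z+O(\theta^2),\qquad \lambda_\omega=\lambda_z-\lambda_zd+O(\theta^2),\qquad d=\theta\,\frac{\partial_{u^\perp}\psi_z}{S_\alpha}+O(\theta/K).$$
Hence

$$\lambda_\omega-\lambda_a=\theta E_u+O(\theta/K),\qquad E_u=\frac12\partial_u\lambda_z-\lambda_z\frac{\partial_{u^\perp}\psi_z}{S_\alpha}.$$

Write $\chi=Kt+\beta$ and $\lambda^\circ=1/2+t\cos\alpha/8$, so that $\lambda_z=\lambda^\circ+\cos\chi/8$. Direct calculation gives

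$$E_{(1,0)}=-\frac{t\sin\alpha}{16}+t\sin\alpha\Big(\lambda^\circ\cos\chi+\frac{\cos^2\chi}8\Big)=t\sin\alpha\Big(\lambda^\circ\cos\chi+\frac{\cos2\chi}{16}\Big),$$

$$E_{(0,1)}=-\frac{\sin\chi}{16}-t\Big(\cos\alpha+\frac{t^2\sin^2\alpha}{16}\Big)\Big(\lambda^\circ\sin\chi+\frac{\sin2\chi}{16}\Big),$$

and $E_{-u}=-E_u$. The function $\psi$ was chosen so that the non-oscillating term cancels in the first line.

Every remaining term is a polynomial in $t$, with bounded degree and coefficients, times a sine or cosine of $\chi$ or $2\chi$. Integration by parts gives $\int_0^tE_u=O(1/K)$. The cumulative hazards of $\lambda_\omega$ and $\lambda_a$ thus differ by $O(\theta/K)$ uniformly, and (i) follows from (2).

(ii) On a steep edge, $\lambda_b-\lambda_a=\mp(t/4)\sin\alpha\,\sin(\theta/2)$. This has constant sign and absolute value at least $\theta t/(8\pi)$. Both hazards are at most $1$, so for $y\le t$,
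$$\left|\frac{\bar F_b(t)}{\bar F_b(y)}-\frac{\bar F_a(t)}{\bar F_a(y)}\right|\ge\frac{\theta(t^2-y^2)}{16\pi \mathrm e},$$
and the difference has constant sign. Integrating over $t\in[y,1]$ proves the first claim. Taking $y=0$ proves the second. ∎

**The law of the outcome.** By (10), $\lambda_\omega+\gamma_\omega=\eta/2+\lambda_z-d'/(1+d)$. The at-risk function on $\omega$ is therefore
$$H_\omega(t)=\mathrm e^{-\eta t/2}\big(\bar F_z+\psi_l-\psi_r\big)(t).$$
Let $f_\omega(o)$ be the density of $o=(Z,\delta)$ with respect to Lebesgue measure on $[0,1)\times\{0,1\}$ plus a unit mass at $(1,1)$. It equals $H_\omega\lambda_\omega$, $H_\omega\gamma_\omega$ or $H_\omega(1-)$, according to the type of outcome. In each case,

$$f_\omega(o)=\sigma_o(z)+\varphi_o(l)-\varphi_o(r), \tag{11}$$

with the following values.

| Outcome $o$ | $\sigma_o(z)$ | $\varphi_o(\cdot)$ |
|---|---|---|
| $(t,1)$, $t<1$ | $\mathrm e^{-\eta t/2}\lambda_z(t)\bar F_z(t)$ | $0$ |
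| $(t,0)$, $t<1$ | $\frac\eta2\mathrm e^{-\eta t/2}\bar F_z(t)$ | $\mathrm e^{-\eta t/2}\big(\frac\eta2\psi_\cdot(t)-\psi_\cdot'(t)\big)$ |
| $(1,1)$ | $\mathrm e^{-\eta/2}\bar F_z(1)$ | $\mathrm e^{-\eta/2}\psi_\cdot(1)$ |

Let $\pi_o$ be the probability on directed edges proportional to $f_\omega(o)$. It is the conditional law of a uniformly chosen edge given its outcome.

**Lemma 5.4.** *If $c_1$ is small enough, then for every $o$ there is a random closed walk of length $4L$ on the grid in which each step has law $\pi_o$. In particular, the tail and the head have the same law under $\pi_o$.*

*Proof.* Fix $o$, and write $f(\omega)=f_\omega(o)$ and $\varphi=\varphi_o$. It suffices to express $f$ as a nonnegative combination of the edge counts of closed walks of length $4L$. We can then draw a walk with probability proportional to its coefficient and shift its starting point uniformly.

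If $g$ is a function on $\mathbb Z/L\mathbb Z$ with sum zero, telescoping gives

$$g(i)=\frac1L\sum_{k=1}^{L-1}\sum_j\big(g(j)-g(j-1)\big)\mathbf 1_{\{i\in\{j,\dots,j+k-1\}\}} .$$

The function $\varphi$ sums to zero along each row and each column of faces, because it is odd in $\alpha$ and sinusoidal in $\beta$. Applying the identity in both coordinates yields

$$\varphi=L^{-2}\sum_{\mathcal R}b_{\mathcal R}\mathbf 1_{\mathcal R}.$$

Here $\mathcal R$ ranges over the rectangles of faces with side lengths in $\{1,\dots,L-1\}$. The coefficient $b_{\mathcal R}$ is the mixed second difference of $\varphi$ at the lower left face of $\mathcal R$. Put $b_*=\max|b_{\mathcal R}|$.

For each $\mathcal R$, start at its lower left corner and walk once counterclockwise around it. Then go back and forth along the first edge until the length is $4L$. Reverse this walk if $b_{\mathcal R}<0$. Let $N_{\mathcal R}(\omega)$ count its steps along $\omega$, and set
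$$w=2L^{-2}\sum_{\mathcal R}|b_{\mathcal R}|N_{\mathcal R}.$$
If $\bar\omega$ denotes the reverse of $\omega$, then by (11),
$$w(\omega)-w(\bar\omega)=2\big(\varphi(l)-\varphi(r)\big)=f(\omega)-f(\bar\omega).$$
So $f-w$ is invariant under reversal.

For a fixed rectangle shape, the walks of its $L^2$ translates traverse a given undirected edge at most $4L$ times in total. There are fewer than $L^2$ shapes, so $w\le8Lb_*$. We compare this with $f$ for each type of outcome.

- For $o=(t,1)$ with $t<1$, we have $b_*=0$.
- For $o=(t,0)$, we have $b_*=O(K\theta^2)$. Hence $w=O(c_1\eta)$, whereas $f\ge \mathrm e^{-2}\eta/4$.
- For $o=(1,1)$, we have $b_*=O(\theta^2)$. Hence $w=O(c_1)$, whereas $f\ge \mathrm e^{-2}$.

For $c_1$ small, $f-w$ is thus nonnegative. Being invariant under reversal, it is a nonnegative combination of counts of walks of length $4L$ that go back and forth along one edge. ∎

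**Choice of parameters.** Fix $c_1$ as above. Let $L$ be the smallest multiple of $12$ for which $\theta\le c_3\sqrt{\eta\varepsilon}$, and define $K$ by (9). Since $\varepsilon\le\eta$, we have $K\ge c_1/c_3$. Also $\theta/K\le c_3^2\varepsilon/c_1$.

For a small enough absolute constant $c_3$, it follows that
$$\theta\ge\tfrac12c_3\sqrt{\eta\varepsilon},\qquad K\ge\max(1,C_2/c_2),\qquad C_2\theta/K\le\varepsilon.$$
Lemma 5.3 then gives

$$\sup|e_a-e_\omega|\le\varepsilon\ \text{ for all edges},\qquad |e_b-e_\omega|\ge c_2\theta\ \text{ on }[0,1/2]\text{ for steep edges}. \tag{12}$$

Let $X$ be uniform, and split $[0,1]$ into equal intervals indexed by the directed edges. On interval $\omega$, use the hazards (10) and set $T^+=e_a$ and $T^-=e_b$. By (12), $\sup|T^+-e|\le\varepsilon$ and $\|T^--e\|^2\ge c_2^2\theta^2/6\ge c\eta\varepsilon$. The joint laws agree by Lemma 5.4. ∎

### 5.3. Proof of Theorem 3.4

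We keep the parameters just chosen and use two classical results.

- *Bounded differences* (McDiarmid 1989). Suppose $g$ is a function of $n$ independent variables that changes by at most $1$ when one variable changes. Then $\mathbb P(g-\mathbb Eg\ge t)$ and $\mathbb P(g-\mathbb Eg\le-t)$ are each at most $\mathrm e^{-2t^2/n}$ for $t\ge0$.
- *Berry–Esseen* (van Beek 1972). Suppose the $\xi_i$ are independent and centred, with total variance $\sigma^2>0$. Then the distribution function of $\sum\xi_i/\sigma$ is uniformly within $\sum\mathbb E|\xi_i|^3/\sigma^3$ of the standard normal one.

**A random problem.** Split $[0,1]$ into $N=10^4n^2L$ equal cells. Draw independent uniform directed edges $\boldsymbol\omega=(\omega_1,\dots,\omega_N)$. Under $P_{\boldsymbol\omega}$, the covariate is uniform, and the hazards on cell $j$ are $\lambda_{\omega_j}$ and $\gamma_0+\gamma_{\omega_j}$. Thus $P_{\boldsymbol\omega}\in\mathcal P(\eta)$.

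For $v\in V^N$, let $T_v$ equal $e_{v_j}$ on cell $j$, and write $s(v)=s(T_v;\mathcal D_n)$. Let $A,B\in V^N$ be the vectors of tails and heads, and let $d_{\rm H}$ be the Hamming distance. For $k\le N/8$, take the list

$$\mathcal T_k=\{T_A\}\cup\{T_v:d_{\rm H}(v,B)\le k\}.$$

We have $\log|\mathcal T_k|\le\log2+k\log(NL^2)$. Moreover $L=O(1/\varepsilon)=O(\sqrt n)$, so $\log(NL^2)=O(\log n)$. We use $k=400$ in case (a), $k=\lceil4\sqrt n\rceil$ in case (b), and $k=0$ in case (c). These choices give the stated list sizes.

Call $\boldsymbol\omega$ *typical* if at least $N/4$ of its edges are steep. By Chebyshev's inequality, this fails with probability at most $36/N\le1/(100L)$. By (12), we always have $\sup|T_A-e|\le\varepsilon$. For typical $\boldsymbol\omega$, (12) also gives

$$\|T_v-e\|^2\ge c_2^2\theta^2/16\ge c\eta\varepsilon\qquad\text{whenever }d_{\rm H}(v,B)\le k. \tag{13}$$

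We now bound from below the probability of the event
$$F_k=\{s(v)\le s(A)\text{ for some }v\text{ with }d_{\rm H}(v,B)\le k\}.$$

Write $C_i=C_i'\wedge C_i''$, where the two times are conditionally independent with hazards $\gamma_{\omega_j}$ and $\gamma_0$. Let $o_i$ be the outcome of censoring $Y_i$ by $C_i'$ alone. The enlarged data $\mathcal D'=(X_i,C_i'',o_i)_{i\le n}$ determine $\mathcal D_n$.

With probability at least $0.99$, the $X_i$ fall in distinct cells. Condition on such a value of $\mathcal D'$. Then $s$ is a fixed function on $V^N$, and the edges are independent. The edge in the cell of $X_i$ has law $\pi_{o_i}$, and edges in empty cells are uniform. In the three cases below, probabilities are conditional on $\mathcal D'$.

**Case (a).** Number the occupied cells $1,\dots,n$. By (3), up to an additive constant, $s(v)=\sum_{i\le n}g_i(v_i)$ with $\min_Vg_i=0$. If $n\le400$, we can move every occupied coordinate to a minimiser, so $F_k$ holds surely.

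Suppose $n>400$. Choose $\tau\ge0$ such that
$$\sum_i\mathbb P(g_i(B_i)>\tau)\le200\le\sum_i\mathbb P(g_i(B_i)\ge\tau).$$
By Chebyshev's inequality, with probability at least $0.975$, at most $400$ indices satisfy $g_i(B_i)>\tau$ and at least $100$ satisfy $g_i(B_i)\ge\tau$.

On this event, choose a set $J$ that contains the first group, is contained in the second, and has $100\le|J|\le400$. For $i\in J$, replace $B_i$ by a minimiser of $g_i$. The resulting vector $v$ satisfies

$$s(v)-s(A)\le\sum_i\xi_i-100\tau,\qquad \xi_i=\min\{g_i(B_i),\tau\}-\min\{g_i(A_i),\tau\} .$$

The $\xi_i$ are independent and bounded by $\tau$ in absolute value. They are centred by Lemma 5.4. Let $\sigma^2$ be their total variance.

If $\sigma\le50\tau$, Chebyshev's inequality gives $\mathbb P(\sum\xi_i\le100\tau)\ge3/4$. Otherwise, Berry–Esseen gives $\mathbb P(\sum\xi_i\le0)\ge1/2-\tau/\sigma\ge0.48$. In both cases, $\mathbb P(F_k)\ge0.45$.

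**Case (b).** Write $v=(v',v'')$ for the occupied and empty coordinates. The pairs $(A',B')$ and $(A'',B'')$ are independent. By Lemma 5.4, $A'$ and $B'$ have the same product law $\nu$ on $V^n$. The pair $(A'',B'')$ is exchangeable.

Let $\tau(v'')$ be the smallest number $\tau$ such that $\nu\{v':s(v',v'')\le\tau\}\ge0.01$. Exchangeability and the definition of $\tau$ give

$$\mathbb P\big(\tau(B'')\le\tau(A'')\big)\ge\tfrac12,\qquad \mathbb P\big(\tau(A'')\le s(A)\big)\ge0.99. \tag{14}$$

Let $\mathcal A\subset V^n$ satisfy $\nu(\mathcal A)\ge0.01$. Put $g=d_{\rm H}(\cdot,\mathcal A)$ and $t=\sqrt{(n/2)\log100}$. Since $g$ vanishes on $\mathcal A$, the lower tail bound gives $\mathbb E_\nu g\le t$. The upper tail bound then gives $\nu(g\le2t)\ge0.99$. Note that $2t\le k$.

Apply this, given $B''$, to $\mathcal A=\{v':s(v',B'')\le\tau(B'')\}$. With probability at least $0.99$, some $v'$ within distance $k$ of $B'$ satisfies $s(v',B'')\le\tau(B'')$. Together with (14), this gives $\mathbb P(F_k)\ge0.48$.

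**Case (c).** In each occupied cell, run the closed walk of Lemma 5.4. In each empty cell, go back and forth along a uniform directed edge. Do this independently across cells.

We obtain vectors $v^0,v^1,\dots,v^{4L}=v^0$ in $V^N$, and every consecutive pair has the law of $(A,B)$. The function $s$ cannot increase strictly at every step of a closed walk. The union bound gives $\mathbb P(F_0)\ge1/(4L)$.

**Conclusion.** Now average over $\mathcal D'$. The probability that $F_k$ holds and $\boldsymbol\omega$ is typical is at least $2/5$ in cases (a) and (b), and at least $1/(5L)$ in case (c). Hence some fixed typical $\boldsymbol\omega$ gives $F_k$ at least this probability under $P_{\boldsymbol\omega}$.

On $F_k$, the rule selects a candidate covered by (13) with probability at least $1/2$ over the tie-breaking. Since $1/(10L)\ge c\sqrt{\eta\varepsilon}$, all three claims follow. ∎

### 5.4. Proof of Proposition 3.1

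Let $\langle f,g\rangle_*=\mathbb E\int_0^Z\mathrm e^{8\kappa y}fg\,dy$. By (2), the associated norm is equivalent to $\|\cdot\|$. Define
$$\Pi f(y)=\mathbb E\big((1-\delta)f(Z)\mid Z>y,X\big).$$
Jensen's inequality, Fubini's theorem and $\gamma\le2\kappa$ give

$$\|\Pi f\|_*^2\le\mathbb E\int_0^1H(u)\gamma(u)f^2(u)\int_0^u\mathrm e^{8\kappa y}\,dy\,du\le\tfrac14\|f\|_*^2 .$$

By (A1), $\mathbb E(Y\mid X,Z,\delta)=Z+(1-\delta)e(Z)$ and $\mathbb E(Y-y\mid Z>y,X)=e(y)$. Hence $\mathbb E(Z-y\mid Z>y,X)=e-\Pi e$. With $a_T=\|T-e\|_*^2$, it follows that

$$\mathbb ED_n(T,U)=a_T-a_U-\langle T-U,\Pi(T+U-2e)\rangle_*\ge\tfrac12a_T-\tfrac32a_U .$$

The inequality uses $\|T-U\|_*\|T+U-2e\|_*\le a_T+a_U$. Each summand of $D_n(T,U)$ is bounded by $C_\kappa$ and has second moment at most $C_\kappa(a_T+a_U)$.

Assume $|\mathcal T|\ge2$ and fix $U\in\mathcal T$. Lemma 5.1 with $\zeta=1/4$ provides a variable $\Xi$ with $\mathbb E\Xi\le C_\kappa\log|\mathcal T|/n$ such that
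$$D_n(T,U)\ge\tfrac14a_T-\tfrac74a_U-\Xi\qquad\text{for all }T\in\mathcal T.$$
By the definition of $\tilde T$ and the antisymmetry of $D_n$,
$$D_n(\tilde T,U)\le\max_TD_n(U,T)\le\tfrac74a_U+\Xi .$$
Thus $a_{\tilde T}\le14a_U+8\Xi$, and we take expectations. ∎

### 5.5. Proof of Theorem 3.1

*Upper bounds.* For (i) and (ii), apply Theorem 3.2 with $h=\min\{1,(\rho/\eta^2)^{1/4}\}$, taking $h=1$ if $\eta=0$. For (iv), apply Proposition 3.1.

*Lower bounds.* Take $\lambda=1/2$, $\gamma=\gamma_0$ and the one-element list $\{(1-\sqrt\rho)e\}$. Its error is $\rho\|e\|^2\in[c\rho,\rho]$. This gives the lower bound $c\rho$ for every rule.

Put $\varepsilon=\sqrt{\rho/2}$, so that $\varepsilon\ge n^{-1/2}$. If $\varepsilon>\eta$, then $(\eta\sqrt\rho)^{3/2}\le\eta\sqrt\rho\le\rho$, and nothing more is needed.

If $\varepsilon\le\eta$, apply cases (a), (b) and (c) of Theorem 3.4 to (i), (ii) and (iii) respectively. For $C_0$ large enough, the stated conditions on $\rho$ ensure that $\log|\mathcal T|/n\le\rho/2$. Hence $(P,\mathcal T)\in\mathcal Q_n(\rho,\eta)$. The risk is at least $c\,p_0\eta\varepsilon$, which is of order $\eta\sqrt\rho$ in the first two cases and $(\eta\sqrt\rho)^{3/2}$ in the third. ∎
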